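\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{Keeping Allocations Fair When Agents Arrive and Leave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ indivisible goods must stay allocated envy-free up to one good (EF1) while agents with additive integer valuations arrive and leave. With $n$ agents, one such update can force $\lfloor m/n\rfloor$ goods to change owner even if all values are equal. We show that arbitrary valuations cost little more. Up to an additive term polynomial in $\log m$, the bit length of the values, and the largest number of agents present, a randomized algorithm reallocates $(1+\varepsilon)m/n$ goods per update in expectation on every sequence fixed in advance. Up to a term of the same kind, a deterministic algorithm that is given a bound on the number of agents reallocates $O((m/n)\log^2 n)$ goods in every update. Both algorithms choose their own initial allocation, maintain exact EF1, and run in polynomial time. We also show that deterministic algorithms need $\Omega((m/n)\log n)$ reallocations per update once $m$ exceeds a fixed polynomial in $n$.
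\end{abstract}

\section{Introduction}

Envy-freeness up to one good (EF1)~\cite{Budish,Lipton} is the standard fairness guarantee for indivisible goods~\cite{Survey}. For a fixed set of agents with additive valuations, round-robin achieves it. In many applications, however, the goods stay while the agents change: users join a computing cluster, and employees leave a team. Computing a new allocation after every change may move almost every good, although only one agent's share is at stake.

Recently, Bredereck et al.~\cite{Source} studied how to reach fairness while changing the owner of as few goods as possible. They name the addition and removal of agents among their motivations, and they show that optimal repair is NP-hard already for two agents. Konev et al.~\cite{Konev} showed that even an optimal repair can be large: a tiny change in one value can force a third of the goods to move. Both results concern a starting allocation that is handed to the algorithm.

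In this paper, we ask how many reallocations are needed if the algorithm looks after the allocation from the beginning. It must restore EF1 after every arrival and departure, and it must do so in a way that keeps all later repairs cheap.

\paragraph{Formal Model.}
We measure cost by the reallocation distance of Bredereck et al.~\cite{Source}.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Dynamic EF1-Reformability}\par\smallskip
\textbf{Input:} A set $G$ of $m$ goods and nonempty sets of agents $A_0,A_1,\dots$, revealed one at a time. Each $A_t$ arises from $A_{t-1}$ by an \emph{update}, in which one agent arrives or leaves. Agent $i$ reveals an additive valuation $v_i\colon G\to\{0,\dots,v_{\max}\}$ when she appears.\par
\textbf{Task:} After seeing $A_t$, output an EF1 allocation $\sigma^t$ of all goods to $A_t$. The cost of update $t\ge1$ is the number of goods whose owners in $\sigma^{t-1}$ and $\sigma^t$ differ.
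\end{minipage}}
\end{center}

When we bound the cost of update $t$, we write $n=\max\{|A_{t-1}|,|A_t|\}$. Throughout, $v_{\max}\ge1$ and $\Lambda=\log_2(2mv_{\max})$. An input is \emph{oblivious} if it does not depend on the random choices of the algorithm. An agent who returns counts as a new agent.

\paragraph{Our Contribution.}
An update can cost $\lfloor m/n\rfloor$ even when all values are equal [Observation~\ref{obs:trivial}]. On oblivious inputs, we match this bound for large $m$, including its leading constant: a randomized algorithm has expected cost $(1+\varepsilon)m/n+O(n^{10}\Lambda^2/\varepsilon^2)$ [Theorem~\ref{thm:rand}].

The problem is harder if a newcomer's valuation may depend on the current allocation. She may, for example, want exactly the goods that one other agent holds. Our main result covers this case. Given a bound $N$ on the number of agents present at any time, a deterministic algorithm has cost $O((m/n)\log^2n+N^{12}\Lambda)$ in \emph{every} update [Theorem~\ref{thm:det}]. Some logarithmic overhead is necessary. If $n$ is a power of two and $m\ge96n^7$, then every deterministic algorithm can be forced to make $\Omega(m\log n)$ reallocations while the number of agents grows from $n$ to $2n$ [Theorem~\ref{thm:lower}].

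Both algorithms use a new rounding procedure. For positive valuations, it turns a fractional allocation that splits few goods, and is envy-free on each of many small blocks of goods, into a nearby allocation that is exactly EF1 [Theorem~\ref{thm:round}]. It needs no assumption on how similar or dissimilar the agents are.

Because of the additive terms, these bounds improve on recomputation only when $m$ is a large polynomial in the number of agents. We complement them with a bound for all $m$ and $n$. If agents only arrive and EF1 is relaxed by a factor of $1+\varepsilon$, then each good needs to move only $O(\varepsilon^{-1}\log m)$ times in total [Theorem~\ref{thm:approx}]. Table~\ref{tab} summarizes the results for exact EF1.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Algorithm} & \textbf{Upper bound} & \textbf{Lower bound}\\
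\midrule
Randomized, oblivious input & $(1+\varepsilon)\frac mn+O(n^{10}\Lambda^2/\varepsilon^2)$ [Thm~\ref{thm:rand}] & $\lfloor\frac mn\rfloor$ [Obs~\ref{obs:trivial}]\\
Deterministic & $O(\frac mn\log^2n+N^{12}\Lambda)$ [Thm~\ref{thm:det}] & $\Omega(\frac mn\log n)$ [Thm~\ref{thm:lower}]\\
\bottomrule
\end{tabular}
\caption{Reallocated goods per update. The randomized upper bound holds in expectation. The deterministic lower bound assumes $m\ge96n^7$ and holds on average over a sequence of arrivals.}
\label{tab}
\end{table}

\section{Preliminaries}

\head{Model.}
We identify a set of goods with its indicator vector and write $\one$ for the all-ones vector. For vectors $w,x$ indexed by goods, let $w(x)=\sum_g w(g)x(g)$. A \emph{fractional allocation} $x=(x_i)_{i\in A}$ consists of nonnegative vectors that sum to $\one$. A good is \emph{split} if two agents own positive parts of it, and $s(x)$ denotes the number of split goods. An \emph{allocation} has no split goods.

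\head{Fairness.}
A fractional allocation $x$ is \emph{envy-free} if $v_i(x_i)\ge v_i(x_j)$ for all $i,j$. An allocation $\sigma$ is \emph{EF1} if, for all $i,j$ with $\sigma_j\ne\emptyset$, some $g\in\sigma_j$ satisfies $v_i(\sigma_i)\ge v_i(\sigma_j\setminus\{g\})$.

In \emph{round-robin}, the agents take turns in a fixed cyclic order, each picking a favorite remaining good. Agent $i$ weakly prefers her $k$th pick to the $(k+1)$st pick of any agent, and to the $k$th pick of any agent after her. In particular, the outcome is EF1.

\head{Reallocation Distance.}
For fractional allocations $x,x'$, let $d(x,x')=\frac12\sum_i\|x_i-x'_i\|_1$, where an absent agent has the zero vector. This is a metric. On allocations it counts the goods whose owner changes.

\head{Linear Programming.}
Consider a nonempty polytope given by nonnegativity constraints and $k$ linear equations. Each of its vertices has at most $k$ nonzero coordinates, and a vertex minimizing a given linear function can be found in polynomial time.

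\head{Two simple facts.}
The first is our benchmark, and the second removes zero values.

\begin{observation}\label{obs:trivial}
If every agent values every good at $1$, then every update costs at least $\lfloor m/n\rfloor$.
\end{observation}
\begin{proof}
In an EF1 allocation, bundle sizes differ by at most one. So the agent who arrives or leaves receives or gives up at least $\lfloor m/n\rfloor$ goods.
\end{proof}

\begin{lemma}\label{lem:positive}
An allocation that is EF1 for the valuations $(m+1)v_i+\one$ is EF1 for the valuations $v_i$.
\end{lemma}
\begin{proof}
If $(m+1)v_i(S)+|S|\ge(m+1)v_i(T)+|T|$, then $v_i(S)-v_i(T)\ge-m/(m+1)$. Since values are integers, $v_i(S)\ge v_i(T)$.
\end{proof}

This substitution changes $\Lambda$ by a constant factor. In Sections~\ref{sec:round} and~\ref{sec:alg} we therefore assume that \emph{all values are positive integers}.

\paragraph{Comparison to previous models.}
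Yuen et al.~\cite{Yuen}, Chandramouleeswaran et al.~\cite{CNR}, and Bredereck et al.~\cite{Source} repair a given allocation by exchanges, valid transfers, and unrestricted reallocations, respectively. Closest to our question are Mutzari et al.~\cite{Mutzari}, who study resilience to a one-time change of goods or agents, with positive results based on round-robin. He et al.~\cite{He} and Yang~\cite{Yang} maintain EF1 when \emph{goods} arrive. For a divisible resource and arriving agents, Friedman et al.~\cite{Friedman} and Li et al.~\cite{Li} limit the number of disturbed agents and obtain approximate fairness. The survey~\cite{ShortSurvey} singles out arriving and departing agents as a challenging model for indivisible goods. We know of no earlier bound within a polylogarithmic factor of $m/n$ for repeated arrivals under general additive valuations.

We borrow several tools. The random assignment in Section~\ref{sec:rand} is the principle of consistent hashing~\cite{Karger}. Section~\ref{sec:det} modifies the eating algorithm of Bogomolnaia and Moulin~\cite{BM}. It combines this with rebuilding along a binary counter~\cite{BS} and with graded slack, as used in list labeling~\cite{IKR}. Lemma~\ref{lem:core} is in the spirit of outlier removal~\cite{DV}. That different valuations allow strict envy-freeness is classical in cake cutting (see~\cite{Barbanel}), and Gagushin et al.~\cite{GMP} use such margins to round allocations among dissimilar agents. Finishing with a round-robin that favors the envious agents appears in~\cite{He,Mutzari}. Section~\ref{sec:approx} uses a thickened version of Yang's layers~\cite{Yang}.

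\section{Rounding to EF1}\label{sec:round}

In this section we fix a set $A$ of $n$ agents. Rounding a vertex of a linear program creates errors of polynomially many goods, whereas EF1 tolerates one. We split the error between two agents into two parts. One part is proportional to the difference of their valuations, and we create a margin that absorbs it. The other part is a difference of potentials, one per agent, and we level the potentials greedily. Both steps require that no single good is exceptional.

\subsection{Removing exceptional goods}

For a nonempty set $H\subseteq G$, let $u_i\in\mathbb R^H$ be the restriction of $v_i$ to $H$, scaled so that $u_i(H)=1$. For an integer $K\ge2$, call $H$ a \emph{$K$-core} if it is empty or if the following hold for all $i,j\in A$.
\begin{itemize}
\item[(C1)] There are $n$ goods outside $H$, each of which agent $i$ values at least as much as every good in $H$.
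\item[(C2)] At least $K$ goods $g\in H$ satisfy $u_i(g)\ge\|u_i\|_\infty/2$.
\item[(C3)] $\|u_i-u_j\|_1\ge K\|u_i-u_j\|_\infty$.
\end{itemize}

\begin{lemma}\label{lem:core}
Given a partition of $G$ into blocks, one can compute in polynomial time a $K$-core that is the union of all but $O(n^2K\Lambda)$ blocks.
\end{lemma}
\begin{proof}
Start with $H=G$. For each agent, delete the blocks containing her $\min\{n,m\}$ most valuable goods. This removes at most $n^2$ blocks, and (C1) holds from now on unless $H$ is empty. While $H$ is not a $K$-core, apply one of the following two rules.

If (C2) fails for $i$, delete the fewer than $K$ blocks that contain a good with $u_i(g)\ge\|u_i\|_\infty/2$. This at least halves $\max_{g\in H}v_i(g)$, so it happens $O(\Lambda)$ times per agent.

If (C3) fails for $i,j$, let $w=u_i-u_j$, choose $g$ with $|w(g)|=\|w\|_\infty$, and delete the block of $g$. To count these steps, put $a_f=(v_i(f),v_j(f))^{\top}$ and $\Gamma=\sum_{f\in H}a_fa_f^{\top}$ before the deletion. Since $w\ne0$, the two valuations are not proportional on $H$. Thus $\Gamma$ is positive definite, and $\det\Gamma$ is a positive integer. We have $w(f)=c^{\top}a_f$ for a fixed $c\in\mathbb R^2$, so
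\[
c^{\top}\Gamma c=\|w\|_2^2\le\|w\|_1\|w\|_\infty<Kw(g)^2\le K\,(c^{\top}\Gamma c)\,(a_g^{\top}\Gamma^{-1}a_g),
\]
where the last step is the Cauchy--Schwarz inequality. Hence
\[
\det(\Gamma-a_ga_g^{\top})=(1-a_g^{\top}\Gamma^{-1}a_g)\det\Gamma<(1-1/K)\det\Gamma .
\]
By the Cauchy--Binet formula, deleting other goods never increases the determinant. Initially it is at most $(mv_{\max}^2)^2$. So this rule is applied $O(K\Lambda)$ times per pair of agents. Finally, there are at most $m$ iterations, since each deletes a good.
\end{proof}

\subsection{Rounding on a core}

We allow the input to be slightly worse than envy-free. A fractional allocation $x$ is \emph{$\gamma$-balanced on $H$} if $H$ is empty or there are numbers $p_i\in[-\gamma,\gamma]$ such that the restriction of $x$ to $H$ satisfies
\begin{equation}\label{eq:balanced}
u_i(x_j)-u_i(x_i)\le p_j-p_i+\gamma\|u_i-u_j\|_1\qquad\text{for all }i,j\in A.
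\end{equation}

\begin{lemma}\label{lem:round}
Let $\eta\in(0,1]$ be rational, $\gamma=\eta/(16n^3)$, and $K\ge320n^6/\eta$. Let $H$ be a $K$-core, and let $x$ be a fractional allocation of $G$ that is $\gamma$-balanced on $H$, with the numbers $p_i$ given. Then one can compute in polynomial time an EF1 allocation $\sigma$ of $G$ with
\[
d(x,\sigma)\le s(x)+\eta m+10n^3+|G\setminus H|.
\]
\end{lemma}
\begin{proof}
If $H$ is empty, use round-robin. Otherwise, put
\[
\theta_i=\|u_i\|_\infty,\qquad \delta_{ij}=\|u_i-u_j\|_\infty,\qquad \Delta_{ij}=\|u_i-u_j\|_1.
\]
In the first three steps, all vectors are restricted to $H$.

\step{Step 1: Creating margins.}
For every unordered pair $e=\{i,j\}$, with its two members listed in either order, let $b_e=\sgn(u_i-u_j)$, taken coordinatewise, and
\[
w_e=b_e-\tfrac12\bigl(u_i(b_e)+u_j(b_e)\bigr)\one .
\]
Then $\|w_e\|_\infty\le2$, $u_i(w_e)=\Delta_{ij}/2$, and $u_j(w_e)=-\Delta_{ij}/2$. Every agent $k$ chooses the sign she prefers for each of these vectors, which gives $z_k=\sum_e\sgn(u_k(w_e))\,w_e$. We have $\|z_k\|_\infty\le n^2$. Moreover, for $i\ne j$,
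\[
u_i(z_i)-u_i(z_j)=\sum_e\Bigl(|u_i(w_e)|-\sgn(u_j(w_e))\,u_i(w_e)\Bigr)\ge\Delta_{ij},
\]
because every term is nonnegative and the term for $e=\{i,j\}$ equals $\Delta_{ij}$.

Let $\bar z$ and $\bar p$ be the averages of the $z_k$ and the $p_k$, and define
\[
y_k=(1-\eta)\bigl(x_k-(p_k-\bar p)\one\bigr)+\frac{\eta}{n}\one+2\gamma(z_k-\bar z).
\]
These vectors sum to $\one$. Both $|p_k-\bar p|$ and $2\gamma\|z_k-\bar z\|_\infty$ are at most $\eta/(4n)$. Therefore $y$ is a fractional allocation with
\begin{equation}\label{eq:ylower}
y_k\ge(1-\eta)x_k+\frac{\eta}{2n}\one .
\end{equation}
By \eqref{eq:balanced}, the normalization $u_i(\one)=1$, and (C3),
\begin{equation}\label{eq:margin}
u_i(y_j)-u_i(y_i)\le(1-\eta)\gamma\Delta_{ij}-2\gamma\Delta_{ij}\le-\gamma K\delta_{ij}.
\end{equation}

\step{Step 2: Passing to a vertex.}
Let $L_i=\{g\in H:u_i(g)\ge\theta_i/2\}$. Consider the polytope of fractional allocations $y'$ of $H$ with
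\[
u_i(y'_j)=u_i(y_j)\quad\text{for all }i,j,\qquad
\sum_{g\in L_i}y'_i(g)=\sum_{g\in L_i}y_i(g)\quad\text{for all }i.
\]
Choose a vertex $y'$ minimizing $\varphi(y')=\sum_{g\in H}\bigl(1-\sum_ix_i(g)y'_i(g)\bigr)$. Each summand of $\varphi$ lies in $[0,1]$, and $\varphi(\tau)=d(x,\tau)$ for every allocation $\tau$ of $H$. By \eqref{eq:ylower}, we have $\varphi(y')\le\varphi(y)\le s(x)+\eta m$.

The polytope is given by $|H|+n^2+n$ equations, so $y'$ splits at most $q=2n^2$ goods. Give each split good to an arbitrary agent, and call the resulting allocation $\tau$. By \eqref{eq:ylower} and (C2), agent $i$ holds at least $K\eta/(2n)-q\ge4q$ goods of $L_i$.

\step{Step 3: Leveling.}
We now modify $\tau$ while tracking the potentials
\[
\pi_i=\frac{u_i(\tau_i-y'_i)}{\theta_i}.
\]
Initially $|\pi_i|\le q$. Each agent $i$ puts goods of $L_i$ into a common pool until $\pi_i\le-q$. Each such good lowers $\pi_i$ by an amount in $[\frac12,1]$. So she gives up at most $4q$ goods and ends with $\pi_i\in[-q-1,-q]$.

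Next, hand out the pooled goods one by one, each to an agent whose potential is currently smallest. A good raises a potential by at most $1$, so we always have
\begin{equation}\label{eq:spread}
\max_i\pi_i-\min_i\pi_i\le1 .
\end{equation}

The final allocation $\tau$ differs from $y'$ on at most $q+4qn\le Q:=10n^3$ goods. Hence $\varphi(\tau)\le s(x)+\eta m+Q$. It also follows that $\|\tau_j-y'_j\|_1\le Q$ and $|\pi_j|\le Q$ for every $j$. Since $|\theta_i-\theta_j|\le\delta_{ij}$,
\[
u_i(\tau_j-y'_j)\le\pi_j\theta_j+Q\delta_{ij}\le\pi_j\theta_i+2Q\delta_{ij}.
\]
Inequality \eqref{eq:margin} also holds for $y'$, and $\gamma K\ge2Q$. We conclude that
\begin{equation}\label{eq:potential}
u_i(\tau_j)-u_i(\tau_i)\le-\gamma K\delta_{ij}+\pi_j\theta_i+2Q\delta_{ij}-\pi_i\theta_i\le(\pi_j-\pi_i)\theta_i .
\end{equation}

\step{Step 4: Allocating the remaining goods.}
Run round-robin on $G\setminus H$, with the agents ordered by nondecreasing potential. Let $\rho_i$ be the set of goods picked by $i$, and set $\sigma_i=\tau_i\cup\rho_i$. The distance bound follows from Step~3. By (C1), every agent $i$ has a first pick $g_i$, and $v_i(g_i)\ge\max_{g\in H}v_i(g)$. We show that $v_i(\sigma_i)\ge v_i(\sigma_j\setminus\{g_j\})$ for all $i\ne j$.

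If $j$ picks before $i$, then $\pi_j\le\pi_i$, so $v_i(\tau_i)\ge v_i(\tau_j)$ by \eqref{eq:potential}. Round-robin gives $v_i(\rho_i)\ge v_i(\rho_j\setminus\{g_j\})$.

If $i$ picks before $j$, then \eqref{eq:spread} and \eqref{eq:potential} give $v_i(\tau_i)+v_i(g_i)\ge v_i(\tau_j)$. Round-robin gives $v_i(\rho_i\setminus\{g_i\})\ge v_i(\rho_j\setminus\{g_j\})$.

In both cases, adding the two inequalities proves the claim.
\end{proof}

\begin{theorem}\label{thm:round}
Let all values be positive integers, and let $G$ be partitioned into blocks of at most $M$ goods. Let $x$ be a fractional allocation whose restriction to each block is envy-free. For every rational $\eta\in(0,1]$, one can compute in polynomial time an EF1 allocation $\sigma$ with
\[
d(x,\sigma)\le s(x)+\eta m+O(Mn^8\Lambda/\eta).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:core} with $K=\lceil320n^6/\eta\rceil$. The resulting core is a union of blocks, so $x$ is envy-free on it, and \eqref{eq:balanced} holds with all $p_i=0$. Now apply Lemma~\ref{lem:round}.
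\end{proof}

\section{Reallocation Algorithms}\label{sec:alg}

Both exact algorithms maintain an auxiliary fractional allocation $x^t$ and round it afresh after every update. The rounding never alters $x^t$, so its errors do not accumulate. The cost is bounded by
\begin{equation}\label{eq:triangle}
d(\sigma^{t-1},\sigma^t)\le d(\sigma^{t-1},x^{t-1})+d(x^{t-1},x^t)+d(x^t,\sigma^t).
\end{equation}
We write $n_t=|A_t|$. Note that $n/2\le n_{t-1},n_t\le n$.

\subsection{Oblivious inputs}\label{sec:rand}

\begin{theorem}\label{thm:rand}
For every rational $\varepsilon\in(0,1]$, there is a randomized polynomial-time algorithm that always outputs an EF1 allocation and, on every oblivious input, has expected cost at most $(1+\varepsilon)m/n+O(n^{10}\Lambda^2/\varepsilon^2)$ in each update.
\end{theorem}
\begin{proof}
In $x^0$, assign the goods independently and uniformly to $A_0$. When an agent arrives, each good moves to her independently with probability $1/n_t$. When an agent leaves, her goods move independently to uniformly random remaining agents. By induction, the owners in $x^t$ are independent and uniform on $A_t$. In particular, $\mathbb E\,d(x^{t-1},x^t)=m/n$.

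To round $x=x^t$, set
\[
\eta=\frac{\varepsilon}{4n_t},\qquad\gamma=\frac{\eta}{16n_t^3},\qquad K=\bigl\lceil2\gamma^{-2}\ln(2n_t^2m)\bigr\rceil\ge\frac{320n_t^6}{\eta}.
\]
Compute a $K$-core $H$ by Lemma~\ref{lem:core}, using singleton blocks. The core depends only on the valuations and not on $x$. Suppose that it is nonempty. On $H$, put $e_j=x_j-\one/n_t$ and $p_j=u_j(e_j)$. Then
\[
u_i(x_j)-u_i(x_i)=p_j-p_i+(u_i-u_j)(e_j).
\]
Thus $x$ is $\gamma$-balanced on $H$ provided that $|w(e_j)|\le\gamma\|w\|_1$ for every $j$ and every $w\in\{u_j\}\cup\{u_i-u_j:i\ne j\}$.

By (C2) and (C3), each such $w$ satisfies $\|w\|_\infty\le2\|w\|_1/K$, and so $\|w\|_2^2\le2\|w\|_1^2/K$. The quantity $w(e_j)$ is a sum of independent centered variables whose ranges have lengths $|w(g)|$. For $w\ne0$, Hoeffding's inequality gives
\[
\Pr\bigl[|w(e_j)|>\gamma\|w\|_1\bigr]\le2\exp\bigl(-2\gamma^2\|w\|_1^2/\|w\|_2^2\bigr)\le2e^{-\gamma^2K}\le\frac1{n_t^2m}.
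\]
The algorithm checks these $n_t^2$ conditions. If they all hold, or if $H$ is empty, it applies Lemma~\ref{lem:round}. Otherwise, which has probability at most $1/m$, it outputs a round-robin allocation. Since $s(x)=0$ and $\eta\le\varepsilon/(2n)$,
\[
\mathbb E\,d(x^t,\sigma^t)\le\frac{\varepsilon m}{2n}+O\bigl(n^{10}\Lambda\log(nm)/\varepsilon^2\bigr).
\]
The same bound holds at time $t-1$. If $m\le n$, the theorem is trivial. Otherwise $\log(nm)=O(\Lambda)$, and the theorem follows from \eqref{eq:triangle}.
\end{proof}

\subsection{Arbitrary inputs}\label{sec:det}

We now maintain an envy-free fractional allocation of a single block $B$ of $b$ goods. Dividing every good equally would be envy-free and cheap to update, but Theorem~\ref{thm:round} needs most goods to be unsplit. A newcomer can then single out one bundle. If she takes from it, its owner must be compensated from other bundles, and a long cascade may follow. To stop such cascades, we give each recent arrival a claim on more than she holds.

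Let $h\le c\le2h$ be positive integers. An \emph{$(h,c)$-state} for a set $A$ of agents consists of $h|A|$ nonnegative vectors in $\mathbb R^B$, called \emph{lots}. The lots sum to $\one$, and all have the same \emph{mass}, that is, $\ell_1$-norm. Each lot has one holder, and each agent holds $h$ lots. Every agent is either \emph{settled} or \emph{recent}, subject to two conditions.
\begin{itemize}
\item[(S1)] A settled agent values all lots equally.
\item[(S2)] A recent agent $i$ has a \emph{claim} $C_i$ of $c$ lots, which includes the $h$ lots she holds. Every lot in $C_i$ has maximum value for her among all lots. Claims are pairwise disjoint.
\end{itemize}
Giving each agent the sum of the lots she holds yields an envy-free fractional allocation of $B$. The distance between two states is the distance between these allocations. The \emph{excess} of a state is the total number of nonzero entries in its lots, minus $b$. It is an upper bound on the number of split goods.

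For every $A$ and $h$, we can compute a \emph{fresh} $(h,2h)$-state, in which all agents are settled and the excess is at most $h|A|(|A|+1)$. To do so, take a vertex of the polytope of lots that sum to $\one$ and have the same mass and the same values as $\one/(h|A|)$.

The next lemma processes a batch of updates at the price of one lot from each claim.

\begin{lemma}\label{lem:batch}
Suppose that we are given an $(h,c)$-state for $A$ with $c>h$. Let $A'$ be a set of $n'\ge1$ agents, and let $r=|A\mathbin{\triangle}A'|$. Declare the agents of $A'\setminus A$ recent, and suppose that at most $n'/2$ agents of $A'$ are recent. Then one can compute in polynomial time an $(h,c-1)$-state for $A'$ at distance $O(hrb/n')$ from the given state. The excess grows by at most $hn'(n'+1)$.
\end{lemma}
\begin{proof}
We think of lots as containers whose contents may change. The claims of departed agents are cancelled.

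\step{Step 1: Resizing.}
If $n'\ge|A|$, scale every lot by $|A|/n'$ and create $h(n'-|A|)$ lots equal to $\one/(hn')$. Each created lot is the average of the scaled lots.

If $n'<|A|$, delete $h(|A|-n')$ unclaimed lots and add an equal share of their sum to every remaining lot. There are enough unclaimed lots, because at most $cn'/2\le hn'$ lots are claimed.

In both cases there are now $hn'$ lots of mass $b/(hn')$, and we call this mass one \emph{unit}. Settled agents still value all lots equally, and claimed lots still have maximum value for their claimants. The mass moved between lots is at most $rb/n'$.

\step{Step 2: Eating.}
We run the following process during the time interval $[0,c-1]$. Eating an amount $\alpha$ of a lot $P$ means taking the vector $\alpha P$, and a lot is \emph{exhausted} once a total amount of $1$ has been eaten from it.

Settled agents do not take part. The agents of $A'\setminus A$ are \emph{awake} from the start and have no claims. The other recent agents are initially \emph{asleep}. An awake agent eats at unit speed from a lot that she values most among those not exhausted. She chooses a lot of her own claim whenever possible, and she stays with a lot until it is exhausted.

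A sleeping agent $j$ wakes up at the time $s$ at which the others have eaten one unit of $C_j$ in total. She immediately eats $s$ of the $c-1$ units that remain in $C_j$, and then continues at unit speed. This immediate portion affects no other claim.

Let $D$ be the set of agents who are awake at the end. Each of them has eaten a \emph{meal} of $c-1$ units. The supply suffices, since $(c-1)n'/2<hn'$.

We claim that for every $j\in D\cap A$, all of $C_j$ has been eaten. Otherwise, $j$ would have taken her $c-1$ units entirely from $C_j$. Together with the unit that woke her, this already exhausts $C_j$. As claims are disjoint, we get $c(|D|-r)\le(c-1)|D|$, that is,
\begin{equation}\label{eq:cascade}
|D|\le cr\le2hr .
\end{equation}

Next we compare meals. Attribute the portion that an agent eats on waking at time $s$ to the interval $[0,s)$, at unit speed. Then every agent of $D$ has a lot attributed to almost every moment of $[0,c-1]$. This lot is not exhausted at that moment, and it is a best such lot for her. Integrating over time shows, for every $i\in D$:
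\begin{itemize}
\item[(a)] agent $i$ values her meal at least as much as any other meal;
\item[(b)] agent $i$ values her meal at least $c-1$ times as much as any lot that is never exhausted.
\end{itemize}

\step{Step 3: Repacking.}
A total of $W=(c-1)|D|$ units is now missing from the lots. We refill them as follows, always moving material in the form of multiples of the lots from Step~1.

First, each sleeping agent drops from her claim one lot that she does not hold. She uses its remaining contents to refill the other $c-1$ lots, which form her new claim. This is possible because less than one unit of her claim was eaten.

Second, choose $W$ lots outside these new claims and set their remaining contents aside. Such lots exist because $(c-1)n'/2<hn'$. Divide each meal into $c-1$ identical vectors and put these into the chosen lots. They form the new claim of the agent who ate the meal.

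Third, use the material set aside to refill all other lots. By conservation of mass, this fills them exactly. Altogether, at most $3W$ units move between lots.

Every new lot is a convex combination of the lots from Step~1. Hence (S1) is preserved, and no agent's maximum value for a lot has increased. The claim of a sleeping agent consists of convex combinations of lots from her former claim, so these lots still have maximum value for her. Finally, each new lot is either a meal divided by $c-1$ or a convex combination of lots that were never exhausted. By (a) and (b), the lots claimed by an agent of $D$ have maximum value for her.

It remains to name the holders. Sleeping agents keep their lots, and each agent of $D$ holds $h$ lots of her new claim. Settled agents keep their lots, except those deleted or now held by an agent of $D$. The remaining lots are distributed so that every settled agent holds $h$. Apart from created lots, at most $2h|D|+hr$ lots change holder.

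Material changes owner only if it moves between lots or lies in a lot that changes holder. By \eqref{eq:cascade}, the mass that changes owner is at most
\begin{equation}\label{eq:batchcost}
\frac{rb}{n'}+\bigl(3W+2h|D|+hr\bigr)\frac{b}{hn'}=O\Bigl(\frac{hrb}{n'}\Bigr).
\end{equation}

\step{Step 4: Restoring sparsity.}
Steps 1--3 define a flow: let $f(g,P,P')\ge0$ be the amount of good $g$ that starts in lot $P$ of the given state and ends in lot $P'$. The cost of a flow is the total amount sent between lots with different holders. Our flow has cost at most \eqref{eq:batchcost}.

Consider all nonnegative flows that send out exactly $P(g)$ from each pair $(g,P)$ with $P(g)>0$, use no other pairs, and give every target lot the same mass and the same values for $A'$ as our flow. If the given state has excess $E$, these are $b+E+hn'(n'+1)$ equations. Take a vertex of minimum cost and use its target lots, with the same holders and claims.

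Conditions (S1) and (S2) depend only on the values of the lots, so they still hold. The excess is at most $E+hn'(n'+1)$. The distance from the given state is at most the cost of the flow.

\step{Running time.}
The eating process has at most $hn'+n'$ events, and each multiplies the common denominator of the amounts eaten by at most $n'$. Thus the lots after Step~3 are combinations of the given lots whose coefficients have polynomial length, independently of the entries of those lots. Step~4 multiplies the common denominator by a subdeterminant of a matrix whose entries are $0$, $1$, and values of goods. Hence the construction takes polynomial time, and it lengthens the entries only by an additive polynomial in $b$, $h$, $|A|+n'$, and $\Lambda$.
\end{proof}

A fresh state can absorb $h$ successive batches. We arrange the batches along a binary counter so that a logarithmic $h$ suffices. Different blocks use shifted counters, which spreads the expensive steps evenly over time.

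\begin{theorem}\label{thm:det}
There is a deterministic algorithm that, given a bound $N$ with $|A_t|\le N$ for all $t$, maintains an EF1 allocation and reallocates
\[
O\Bigl(\frac mn\log^2n+N^{12}\Lambda\Bigr)
\]
goods in every update. Each update takes time polynomial in $m$, $N$, and $\Lambda$.
\end{theorem}
\begin{proof}
If $m<N^3$, run round-robin after every update. Otherwise, partition $G$ once and for all into blocks $B_1,\dots,B_J$, each containing between $N^3$ and $2N^3$ goods.

\step{Algorithm.}
Fix a block $B_\beta$ of size $b$, and let $\lambda(t)$ be the largest power of two dividing $t+\beta$. The block is \emph{reset} at time $0$ and at every time $t$ with $\lambda(t)>n_t/16$. At a reset, it receives a fresh state with $h=\lfloor\log_2n_t\rfloor+1$.

At any other time $t$, let $t_0$ be the time of the latest reset, and define the \emph{parent} of $t$ as
\[
p(t)=\max\{t-\lambda(t),\,t_0\}.
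\]
We obtain the state at time $t$ by applying Lemma~\ref{lem:batch} to the stored state at time $p(t)$, with $A'=A_t$. Here $r\le\lambda(t)$.

The states of all blocks together give a fractional allocation $x^t$ that is envy-free on each block. We obtain $\sigma^t$ from Theorem~\ref{thm:round} with $\eta=1/n_t$.

\step{Correctness.}
We must verify the hypotheses of Lemma~\ref{lem:batch}. Let $\nu=n_{t_0}$ and $k=\lfloor\nu/4\rfloor+1$. Among the $k$ times following $t_0$, some time $t'$ has $\lambda(t')>k/2>\nu/8$. Since $n_{t'}\le\nu+k\le2\nu$, the block is reset at time $t'$. Hence every time $t$ before the next reset satisfies $t-t_0\le\nu/4$. At such a time we have $3\nu/4\le n_t\le5\nu/4$, and at most $\nu/4\le n_t/2$ agents are recent.

Along the chain $t,p(t),p(p(t)),\dots$, the value of $\lambda$ at least doubles in each step that does not end at $t_0$. It is at most $\nu$ at all times of the chain other than $t_0$. So the chain reaches $t_0$ in at most $h$ steps. The claim size starts at $2h$ and drops by one per step, so the lemma is only applied with $c>h$.

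\step{Cost for one block.}
Let $t$ be a time without a reset. The chain of parents starting at $t-1$ is $t-1,t-2,t-4,\dots,t-\lambda(t)$, cut off at $t_0$. It therefore reaches $p(t)$, through batches of total size less than $\lambda(t)$. By Lemma~\ref{lem:batch} and the triangle inequality, the states at times $t-1$ and $t$ have distance $O(\lambda(t)\,b\log n/n)$. At a reset, their distance is at most $b$.

\step{Total cost.}
For a power of two $\lambda$, at most $J/\lambda+1$ indices $\beta$ satisfy $\lambda\mid t+\beta$. In particular, at most $16J/n_t+1$ blocks are reset at time $t$. Summing over the powers of two $\lambda\le n_t/16$ and using $JN^3\le m$, we get
\[
d(x^{t-1},x^t)\le\Bigl(\frac{16J}{n_t}+1\Bigr)2N^3+\sum_\lambda\Bigl(\frac J\lambda+1\Bigr)\,O\Bigl(\frac{\lambda N^3\log n}{n}\Bigr)
=O\Bigl(\frac mn\log^2n+N^3\log n\Bigr).
\]
Every state arises from a fresh one by at most $h$ batches, so its excess is $O(n^2\log^2n)$. Since $J\le m/N^3$ and $n\le N$, this gives $s(x^t)=O((m/n)\log^2n)$. Theorem~\ref{thm:round} now yields
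\[
d(x^t,\sigma^t)=O\Bigl(\frac mn\log^2n+N^3n^9\Lambda\Bigr),
\]
and the same holds at time $t-1$. The cost bound follows from \eqref{eq:triangle}.

\step{Running time.}
For each block it suffices to store the states on the current chain of parents. Each arises from a fresh state by $O(\log N)$ batches, so all numbers have polynomial length.
\end{proof}

\subsection{Any number of goods}\label{sec:approx}

The additive terms disappear if agents only arrive and we relax EF1 slightly. Call an allocation \emph{$(1+\varepsilon)$-EF1} if, for all $i,j$ with $\sigma_j\ne\emptyset$, some $g\in\sigma_j$ satisfies $(1+\varepsilon)v_i(\sigma_i)\ge v_i(\sigma_j\setminus\{g\})$.

\begin{theorem}\label{thm:approx}
Let $\varepsilon\in(0,1]$ be rational. If agents only arrive, a deterministic polynomial-time algorithm maintains a $(1+\varepsilon)$-EF1 allocation such that each good changes owner $O(\varepsilon^{-1}\log m)$ times over the whole sequence.
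\end{theorem}
\begin{proof}
Let $S_0=0$ and $S_\ell=\lfloor(1+\varepsilon)S_{\ell-1}\rfloor+1$. Let $L$ be the least index with $S_L\ge m$, so that $L-1=O(\varepsilon^{-1}\log m)$. Every good lies in one of the layers $1,\dots,L$, and every agent has $S_\ell-S_{\ell-1}$ slots in layer $\ell$. We maintain two properties.
\begin{itemize}
\item[(i)] Each agent weakly prefers each of her goods in layer $\ell$ to every good in a later layer.
\item[(ii)] If some layer after $\ell$ contains a good, then all slots of layer $\ell$ are filled.
\end{itemize}

We may add the agents of $A_0$ one by one. The first agent fills her slots in order of nonincreasing value. After an arrival, process $\ell=1,\dots,L$ in order. While some agent has an empty slot in layer $\ell$ and a later layer is nonempty, she fills the slot with her favorite good from the later layers. This restores (ii). It preserves (i), because the set of goods after any given layer only shrinks. A good moves only to earlier layers, so it moves at most $L-1$ times.

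Fix agents $i,j$ with $\sigma_j\ne\emptyset$, and let $g$ be the good of $\sigma_j$ that $i$ values most. For $0<z\le\max_{f\in G}v_i(f)$, let $\ell$ be the last layer containing a good that $i$ values at least $z$. By (i) and (ii), agent $i$ owns at least $S_{\ell-1}$ such goods. The set $\sigma_j\setminus\{g\}$ contains at most $S_\ell-1\le(1+\varepsilon)S_{\ell-1}$ of them. Integrating over $z$ gives $(1+\varepsilon)v_i(\sigma_i)\ge v_i(\sigma_j\setminus\{g\})$.
\end{proof}

\section{A Lower Bound}

We show that no deterministic algorithm matches Theorem~\ref{thm:rand}. In the construction, each group of newcomers slightly prefers the goods held by the preceding group of the same size. This happens for all $\log_2n$ group sizes at once.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ be a power of two and let $m\ge96n^7$. For every deterministic algorithm that maintains EF1, there is an input with $n$ initial agents, $n$ arrivals, and $v_{\max}\le2n^6$ on which the total cost is at least $\frac1{24}m\log_2n$.
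\end{theorem}
\begin{proof}
Let $n=2^k$, $\mu=m/n$, and $\alpha=1/64$. The initial agents have the valuation $\one$. The arriving agents are indexed by the strings $a\in\{0,1\}^k$ and arrive in lexicographic order.

For a string $p$ of length less than $k$, let $L_p$ and $R_p$ be the sets of agents whose indices begin with $p0$ and $p1$, respectively. Let $S_p$ be the set of goods held by $L_p$ just before the first agent of $R_p$ arrives. Agent $a$ has the valuation
\[
v_a=\one+\sum_{\ell\,:\,a_\ell=1}\alpha^\ell\,S_{a_1\cdots a_{\ell-1}},
\]
where sets stand for their indicator vectors. All sets in this sum are determined before she arrives. All values lie in $[1,1+2\alpha]$. Multiplying them by $\alpha^{-k}=n^6$ gives integers of size at most $2n^6$; we work with the unscaled values.

By EF1, we have $|\sigma_j|-1\le(1+2\alpha)|\sigma_i|$ for all agents $i,j$ at all times. The largest bundle has at least $\mu/2$ goods and the smallest has at most $\mu$. Hence every bundle has between $\mu/3$ and $2\mu$ goods.

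Fix a string $p$ of length $\ell-1$, and write $S=S_p$ and $r=|L_p|=|R_p|$. Then $|S|\ge r\mu/3$. Let $\sigma$ be the allocation just after the last agent of $R_p$ arrives. Take $i\in R_p$ and $j\in L_p$. Neither envies the other by more than $2$. Adding these two inequalities gives
\[
(v_i-v_j)(\sigma_j)-(v_i-v_j)(\sigma_i)\le4 .
\]
The terms belonging to the common prefix cancel, so $v_i-v_j=\alpha^\ell S+w$ with $\|w\|_\infty\le2\alpha^{\ell+1}$. Therefore
\[
|\sigma_j\cap S|-|\sigma_i\cap S|\le4\alpha^{-\ell}+2\alpha\bigl(|\sigma_i|+|\sigma_j|\bigr)\le4n^6+\frac\mu8\le\frac\mu6 .
\]
Sum this inequality over a perfect matching between $L_p$ and $R_p$. Since the two groups together hold at most $|S|$ goods of $S$, the group $L_p$ holds at most $(|S|+r\mu/6)/2$ of them. Thus at least
\[
\frac12\Bigl(|S|-\frac{r\mu}6\Bigr)\ge\frac{r\mu}{12}
\]
goods were taken from agents of $L_p$ during the arrivals of $R_p$.

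A reallocation that takes a good from agent $j$ at the arrival of agent $i$ is counted for at most one string $p$, namely the longest common prefix of $i$ and $j$. For each of the $k$ possible lengths of $p$, the sizes $|L_p|$ sum to $n/2$. The total cost is therefore at least $k\cdot\frac n2\cdot\frac\mu{12}=\frac{km}{24}$.
\end{proof}

The proof also applies to randomized algorithms if the valuation of a newcomer may depend on the allocations output so far.

\section{Conclusion}

We showed that, when goods are plentiful, exact EF1 can be maintained through any number of arrivals and departures at a cost close to one agent's share per update. On oblivious inputs the optimal cost is asymptotically $m/n$. For deterministic algorithms it is larger by a factor between $\Omega(\log n)$ and $O(\log^2n)$. Thus, although a given allocation may be hard and expensive to repair, a well-chosen one can be repaired cheaply again and again.

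Several questions remain open. The first is to close the gap between $\log n$ and $\log^2n$. The second is whether the additive terms can be removed, or at least made independent of $v_{\max}$; Theorem~\ref{thm:approx} does this only for arrivals and approximate EF1. Finally, our algorithms give no efficiency guarantee, and it would be interesting to know how many further reallocations approximate Pareto optimality requires.

\end{document}
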